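# Pulse splitting and overcounting in sparse regression for γ spectrometry with steep pulse onsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the activity estimator of Sepulcre, Trigano and Ritov, which solves a non-negative LASSO, applies a threshold $\eta$, and counts runs of consecutive active samples. We assume that the dictionary contains the true pulse, and that this pulse is smooth apart from an onset $t^\theta$ with $\theta>1/2$. The penalty $r$ and the noise variance are fixed, with $r+\eta$ below the smallest photon energy, and the sampling period $\Delta$ tends to zero. Well-separated photons then receive one or two coefficients each. For $\theta<1$, the two coefficients are not neighbors: their distance has exact order $\Delta^{1/(3-2\theta)}$. For small $\eta$, the count is correct with probability tending to one if and only if $\theta>1$. For $\theta<1$, in a subsequent limit of long records without pileup, the estimated rate divided by the oracle rate tends to $2-(r+2\eta)\mathbb E[1/E]$, where $E$ is the photon energy. This exceeds $3/2$ for every fixed penalty allowed by the original analysis. For small $\eta$, a wider merging distance, whose order we determine, removes the bias.

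## I. Introduction

The activity of a radioactive source is measured by counting the pulses that its photons produce in a detector. Since pulses may overlap, Sepulcre, Trigano and Ritov [1] proposed to decompose the sampled signal on translated gamma shapes with a non-negative LASSO (NNLASSO). Small coefficients are discarded, and each run of consecutive active samples is counted as one photon. They compare the resulting rate $\hat\lambda$ with the rate $\lambda_{opt}$ of an oracle that knows the rounded arrival times. Their bounds contain factors computed from the NNLASSO solution, and leave open whether $\hat\lambda/\lambda_{opt}$ is close to one.

The difficulties identified in [1] are pileup, sampling and an incomplete dictionary. One may therefore expect the bounds to improve to a consistency theorem once all three are removed. Later work supports this expectation. For twice differentiable kernels, small noise and a non-degenerate dual certificate, Duval and Peyré [2], [3] showed that the LASSO on a fine grid represents each spike by at most two *neighboring* coefficients. Merging consecutive samples corrects exactly this defect. Poon and Peyré [4] computed the degrees of freedom of the grid-free problem, again for smooth kernels. The limitations of pulse-by-pulse methods found in [5] are caused by pileup.

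We show that the expected improvement is false. The translates of a pulse with onset $t^\theta$, $\theta<3/2$, are not twice differentiable in $L^2$. Their correlation with white noise is rough, and the NNLASSO can then represent one photon by two large coefficients that lie many samples apart. For $\theta>1/2$, a fixed penalty and a non-degenerate noiseless fit, we find the exact order of this distance. We deduce the exact bias of $\hat\lambda$ at low counting rates, and a lower bound on its worst-case bias over the fixed tunings that retain the weakest photons.

Several ideas in the proofs come from earlier work. The linearized optimality system is that of [2], [4]. Counting active variables by Stein's identity follows [6], and the change of variables from the data to the coefficients and residual is close to [7]. Identifying proportions from the minors of a gradient is a device from the theory of microstructures [8]. The competition between a rough process and a parabola recalls Sinai's study of Burgers shocks [9].

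Section II describes the model and the estimator. Section III states the results, and Section IV applies them to the bounds and tuning of [1]. The proofs are in the appendices.

## II. Sparse regression on a finely sampled signal

### A. Model and assumptions

Let $\Delta=T/N$ and $t_i=i\Delta$. We observe
$$
y_i=\bar y(t_i)+w_i,\qquad \bar y(t)=\sum_{n=1}^M E_n\,\varphi(t-T_n),\qquad 0\le i<N. \tag{1}
$$
The $w_i$ are independent $\mathcal N(0,\sigma^2)$ variables, the arrival times $T_n$ lie in $(0,T)$, and $0<E_{\min}\le E_n\le E_{\max}$. The configuration $(T_n,E_n)_n$ is deterministic until Theorem 2. Two assumptions hold throughout.

**(H1)** The pulse vanishes for $t\le0$ and equals $t^\theta\omega(t)$ for $t>0$, with $\theta>1/2$ and $\int\varphi^2=1$. The function $\omega\in C^2[0,\infty)$ is non-negative, $\omega(0)>0$, and $\omega,\omega',\omega''$ decay exponentially.

**(H2)** $\Delta\to0$ with $T$ fixed. The effective noise level $\varepsilon=\sigma\sqrt\Delta$ satisfies $\Delta/\varepsilon\to0$ and $\varepsilon=O(\Delta^\nu)$ for some $\nu>0$.

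A fixed $\sigma$ satisfies (H2). Assumption (H1) covers the gamma shapes of [1] when only the end of the record cuts them ($\tau=N$ in the notation of [1]). It also covers gamma shapes tapered smoothly to a finite duration. It excludes an abrupt cut inside the record.

### B. The estimation procedure

For a fixed $r>0$, let $\hat\beta$ minimize
$$
\frac\Delta2\sum_i\Big(y_i-\sum_k\beta_k\varphi(t_i-t_k)\Big)^2+r\sum_k\beta_k,\qquad\beta\in\mathbb R_+^N. \tag{2}
$$
For small $\Delta$ the minimizer is unique, because the nonzero columns form a triangular system.

Retain the times $t_k$ with $\hat\beta_k>\eta$, where $\eta\to\eta_0\ge0$ as $\Delta\to0$. Given a merging distance $\ell\ge\Delta$, start a new event at each retained time that has no retained predecessor within distance $\ell$. If there are $\hat M_\ell$ events and the last one starts at $\hat T$, put $\hat\lambda_\ell=\hat M_\ell/\hat T$, with $\hat\lambda_\ell=0$ if there is no event. The estimator of [1] is $\hat\lambda=\hat\lambda_\Delta$. The oracle rate is $\lambda_{opt}=|P_0|/(\Delta\max P_0)$, where $P_0$ is the set of rounded values of $T_n/\Delta$.

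In [1] the columns are normalized by their discrete norm. This rescales $\sigma$ and multiplies $r$ by $\int_0^T\varphi^2+O(\Delta)$. The $O(\Delta)$ term is absorbed in Lemma 2, and the integral tends to one in Theorem 2.

### C. Additional notations

Norms and inner products are those of $L^2(0,T)$. Put $\varphi_t=\varphi(\cdot-t)$ and $\psi_t=\partial_t\varphi_t$.

A configuration is *regular* if there are $a_1,\dots,a_m>0$ and $0<x_1<\dots<x_m<T$, with $m\ge1$, such that
$$
z=\bar y-\sum_j a_j\varphi_{x_j},\qquad q(t)=\langle\varphi_t,z\rangle
$$
satisfy $q\le r$, with equality exactly at the $x_j$, and $\kappa_j=-q''(x_j)>0$. In other words, $\mu=\sum a_j\delta_{x_j}$ is a non-degenerate solution of the problem without noise or sampling.

Write $\varphi_j,\psi_j$ for $\varphi_{x_j},\psi_{x_j}$. Let $\mathbf G$ be the Gram matrix of the $\psi_j$ after projection onto the orthogonal complement of $\varphi_1,\dots,\varphi_m$. It is positive definite by Lemma 1. Let $\mathbf D=\mathrm{diag}(\kappa_j/a_j)$. A set as subscript denotes a principal submatrix, and empty determinants equal one.

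*Cluster* $j$ consists of the times $t_k$ with $\hat\beta_k>0$ whose nearest point among $x_1,\dots,x_m$ is $x_j$. Its diameter is $d_j$, and $S=\{j:d_j>0\}$. For $j\in S$, $U_j$ is the fraction of the cluster's mass carried by its first point.

Finally, put $\gamma=\theta-1/2$ if $\theta<3/2$, and fix $\gamma\in(1-\nu,1)$ otherwise. The *splitting scale* is $h=\varepsilon^{1/(1-\gamma)}$. Thus
$$
h=(\sigma^2\Delta)^{1/(3-2\theta)}\ \text{ if }\theta<3/2,\qquad h=o(\Delta)\ \text{ if }\theta\ge3/2. \tag{3}
$$

## III. Theoretical results

### A. Number and weights of the selected coefficients

A configuration is *$L$-separated* if the points $0,T_1,\dots,T_M,T$ are at mutual distances at least $L$.

**Proposition 1.** Let $r<E_{\min}$. For $L$ large enough, every $L$-separated configuration with $M\ge1$ is regular, with $m=M$. As $L\to\infty$,
$$
a_n=E_n-r+o(1),\qquad \kappa_n=r\!\int\!\varphi'^2+o(1),\qquad \mathbf G=\Big(\int\!\varphi'^2\Big)\mathrm{Id}+o(1),
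$$
the last in operator norm. All these statements are uniform in $T$, $M$ and the configuration.

*Proof:* See Appendix B.

**Proposition 2.** For a regular configuration, every cluster has one or two points with probability tending to one. For every $B\subset\{1,\dots,m\}$,
$$
\Pr(S=B)\longrightarrow\frac{\det\mathbf G_B\,\det\mathbf D_{B^c}}{\det(\mathbf G+\mathbf D)}. \tag{4}
$$
The total variation distance between the law of $(U_j)_{j\in S}$ given the support of $\hat\beta$ and the uniform law on $(0,1)^S$ tends to zero in probability.

*Proof:* See Appendix C.

An isolated photon of energy $E$ is therefore split with probability $1-r/E$, and its mass is divided uniformly. The second coefficient is not a small correction that a low threshold would remove.

### B. Sharp bounds on the splitting distance

Splitting is harmless when the two coefficients are neighbors. Our main result determines when this is so.

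**Theorem 1.** Consider a regular configuration, an index $j$, and a deterministic $\ell=\ell(\Delta)$.

1. If $\ell\ge2\Delta$ and $\ell/h\to\infty$, then $\Pr(d_j\ge\ell)\to0$.
2. If $\ell/h\to0$, then $\Pr(0<d_j\le\ell)\to0$.
3. If $\liminf h/\Delta>0$, then $\liminf\Pr(d_j\ge2\Delta)>0$.

Consequently, if $2\eta_0<\min_j a_j$, then $\Pr(\hat M_\Delta=m)\to1$ if and only if $h/\Delta\to0$. For fixed $\sigma$, this condition is $\theta>1$.

*Proof:* See Appendix D.

The distance within a split cluster thus has exact order $\max(\Delta,h)$. To see where $h$ comes from, note that the selected times maximize the correlation of the pulse with the residual. Over a distance $u$, the deterministic part of this correlation bends by about $u^2$, and the noise part by about $\varepsilon u^{\theta+1/2}$. The two balance at $u=h$.

### C. Exact bias of the counting rate estimator

Now let the $T_n$ form a Poisson process of intensity $\lambda$. The energies are i.i.d., and times, energies and noise are independent. We first let $\Delta\to0$, and then let
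$$
\lambda T\to\infty,\qquad\lambda^2T\to0. \tag{5}
$$
This is a regime with many photons and no close pair. A condition of the same type appears in [1, Theorem 2]. We write $V\rightsquigarrow v$ if, for every $\delta>0$, $\limsup_{\Delta\to0}\Pr(|V-v|>\delta)$ tends to zero under (5).

**Theorem 2.** Suppose that $r+\eta_0<E_{\min}$, $\ell\ge\Delta$ and $\ell\to0$.

1. If $\ell/h\to0$, then
$$
\frac{\hat\lambda_\ell}{\lambda_{opt}}\rightsquigarrow2-(r+2\eta_0)\,\mathbb E[1/E_1]. \tag{6}
$$
In particular, (6) holds for the estimator of [1] when $\sigma$ is fixed and $1/2<\theta<1$.

2. If $\ell/h\to\infty$ and $r+2\eta_0<E_{\min}$, then $\hat\lambda_\ell/\lambda_{opt}\rightsquigarrow1$.

Both conclusions remain true if the translates of finitely many other shapes satisfying (H1) are added to the dictionary.

*Proof:* See Appendix E.

## IV. Applications

The following consequences are asymptotic. They do not contradict the experiments of [1], which use one sampling period and a data-driven penalty. In the first two subsections, $\sigma$ is fixed and $1/2<\theta<1$.

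### A. The tuning of the original analysis

The theorems of [1] use a threshold of order $1/\tau$, where $\tau$ is the pulse length in samples, and a penalty smaller than $E_{\min}^2/(2E_{\max})$. Hence $\eta_0=0$ and $r<E_{\min}/2$. For every such fixed $r$,
$$
\hat\lambda/\lambda_{opt}\rightsquigarrow2-r\,\mathbb E[1/E_1]>3/2 .
$$
The limit approaches $2$ for small $r$. These hypotheses therefore cannot yield consistency. They cannot even yield a high-probability bound $\lambda_{opt}\ge c\hat\lambda$ with a constant $c>1/2$.

### B. A lower bound over fixed tunings

Let $r+\eta_0<E_{\min}$ and $s=r+2\eta_0$. By (6), the supremum of the limiting relative error over all energy distributions is
$$
\max\Big\{\Big|1-\frac s{E_{\min}}\Big|,\Big|1-\frac s{E_{\max}}\Big|\Big\}\ \ge\ \frac{E_{\max}-E_{\min}}{E_{\max}+E_{\min}}. \tag{7}
$$
Equality holds when $s$ is the harmonic mean of $E_{\min}$ and $E_{\max}$, which is feasible with small $r$.

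The right side of (7) is also the worst-case error obtained by dividing the mean current by $\frac12(E_{\min}+E_{\max})\int\varphi$. In this regime, the best of these tunings does no better in the worst case than an estimator that detects no pulse at all.

### C. Choice of the merging distance

Suppose that $\sigma$ is proportional to $\Delta^{\nu-1/2}$, with $0<\nu<1$. By (3), formula (6) applies to $\hat\lambda$ whenever $\theta+\nu<3/2$. Overcounting can thus occur for every $\theta\in(1/2,3/2)$, and for $\theta<1$ it can occur even though $\sigma\to0$.

The remedy is simple. Since $\max(\Delta,h)=o(\varepsilon)$, the distance $\ell=\sigma\sqrt\Delta$ falls under part 2 of Theorem 2 whenever $r+2\eta_0<E_{\min}$. This choice does not depend on $\theta$.

## V. Conclusion

For steep pulse onsets, noise alone makes the post-processed NNLASSO count photons twice. We obtained the probability of splitting, the weights, the order of the distance and the resulting bias at low rates. For small thresholds, merging over a distance much larger than $h$ removes the bias, whereas merging over a distance much smaller than $h$ leaves it unchanged. We have not treated exponents $\theta\le1/2$, pulses with jumps, vanishing or data-driven penalties, or piled-up configurations that are not regular.

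## Appendix A. Technical lemmas

In Appendices A, C and D, the constants $c,C$ may depend on the regular configuration, but not on $\Delta$.

We identify vectors with step functions on the cells $[t_i,t_{i+1})$. Let $Q$ be the orthogonal projection onto these functions, and let $g^\Delta$ be the vector of samples of $g$. Then $\|g^\Delta-g\|\le\Delta\|g'\|$ for $g\in H^1$.

Let $A_t$, $0\le t\le T$, interpolate the columns $A_{t_k}=\varphi_{t_k}^\Delta$ linearly. We view coefficient vectors as measures and write $A\beta=\int A_t\,d\beta(t)$. Sharing an atom linearly between its two neighboring grid points preserves both its mass and its image under $A$. Hence $\hat\beta$ minimizes (2) over all positive measures on $[0,T]$.

Integrating $\varphi'$ over a cell, and using $|\varphi^{(i)}(t)|\le Ct^{\theta-i}$ for $i=1,2$, we obtain
$$
\partial_tA_t=Q\psi_{t_{k+1}}\ \text{ on }(t_k,t_{k+1}),\qquad\|\psi_s-\psi_t\|\le C|s-t|^\gamma. \tag{8}
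$$
Also $\|A_t-\varphi_t\|\le C\Delta$, and $\|\partial_tA_t-\psi_t\|\to0$ uniformly. For $v\in C_c^\infty(0,T)$, a translation gives
$$
\langle\psi_{t_{k+1}}-\psi_{t_k},Qv\rangle=\Delta\langle\psi_{t_k},v'\rangle+O(\Delta^2). \tag{9}
$$
Since $z\in H^1$, the function $q''(t)=\langle\psi_t,z'\rangle-\psi_t(T)z(T)$ is continuous on $[0,T)$.

Define
$$
X(t)=\langle\psi_t,w\rangle/\varepsilon,\quad Z(t)=\langle A_t,w\rangle,\quad\rho(t)=\langle A_t,y-A\hat\beta\rangle,\quad F=\rho-Z.
$$
Then $Z(T)=0$ and $Z'=\varepsilon X(t_{k+1})$ on $(t_k,t_{k+1})$. The optimality conditions say that $\rho\le r$, with equality on the support of $\hat\beta$.

Fix $\gamma'\in(0,\gamma)$ with $(1+\gamma)/(1-\gamma')>1/(1-\gamma)$, and put $\Lambda=1+\|X\|_{C^{\gamma'}}$. We use three standard facts.

- **(F1)** By (8), Gaussian chaining and concentration [10], $\Pr(\Lambda>x)\le Ce^{-cx^2}$. The expected oscillation of $X$ on an interval of length $u$ is at most $Cu^\gamma$. The same bounds hold when $w$ is replaced by an orthogonal projection of $w$.
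- **(F2)** The residual $y-A\hat\beta$ is the projection of $y$ onto the polyhedron $\{u:\langle A_{t_k},u\rangle\le r\text{ for all }k\}$. Hence $y\mapsto A\hat\beta$ is 1-Lipschitz and vanishes at $0$. Its differential is almost everywhere the orthogonal projection $P$ onto the span of the active columns.
- **(F3)** If uniformly Lipschitz maps from a ball of $\mathbb R^m$ to $\mathbb R^m$ converge uniformly, each minor of their differentials converges weak-$*$ in $L^\infty$ to the corresponding minor of the limit [11, Ch. 8].

**Lemma 1.** For each $i$, the distributions $\varphi_1,\psi_1,\dots,\varphi_m,\psi_m,\varphi_i''$ are linearly independent on $(0,T)$.

*Proof:* In a nontrivial relation, let $j$ be the smallest index involved. Near $x_j$, the function $\varphi_j$ solves a nontrivial homogeneous linear differential equation with constant coefficients, so it is analytic there. But it vanishes to the left of $x_j$ and is positive just to the right. ∎

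We may therefore fix $v_i\in C_c^\infty(0,T)$ with $\langle v_i,\varphi_j\rangle=0$ and $\langle v_i,\psi_j\rangle=\delta_{ij}$. Let cluster $j$ have mass $a_j+\alpha_j$ and first moment $p_j$ about $x_j$. Put $e=\sum_j(\alpha_j\varphi_j+p_j\psi_j)$.

**Lemma 2.** There is $c_0>0$ such that, for small $\Delta$ and $\varepsilon\Lambda\le c_0$:

(a) $\|A(\hat\beta-\mu)\|+|\alpha|\le C\varepsilon\Lambda$, cluster $j$ lies within $C\varepsilon\Lambda$ of $x_j$, and $|\langle w,A(\hat\beta-\mu)\rangle|\le C\varepsilon^2\Lambda^2$.

Moreover, the following hold uniformly for bounded $\Lambda$.

(b) At grid points $t=x_j+o(1)$, we have $F'(t+)-F'(t-)=-(\kappa_j+o(1))\Delta$.

(c) If $d_j\ge2\Delta$, there are grid points $s,t$ in the convex hull of cluster $j$ with $\varepsilon(X(t)-X(s))\ge\kappa_jd_j/4$. In all cases $d_j=O(\Delta+\varepsilon^{1/(1-\gamma')})=o(\varepsilon)$.

(d) $A(\hat\beta-\mu)=e+o(\varepsilon)$, $\langle w,A(\hat\beta-\mu)\rangle=\langle w,e\rangle+o(\varepsilon^2)$, and
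$$
\langle\varphi_j,w-e\rangle=o(\varepsilon),\qquad\langle\psi_j,w-e\rangle=\kappa_jp_j/a_j+o(\varepsilon). \tag{10}
$$

*Proof:* (a) Comparison with $\beta=0$ gives $(r-T\varepsilon\Lambda)\|\hat\beta\|_1\le\|\bar y^\Delta\|^2/2$, so the total mass is bounded.

Put $\tilde Z(t)=\langle A_t,y-A\mu\rangle-q(t)$. Since $\|\bar y^\Delta-A\mu-z\|\le C\Delta$, the difference $\tilde Z-Z$ is $O(\Delta)$. By (8), so is its derivative near each $x_j$. Thus
$$
|\tilde Z|\le C\varepsilon\Lambda,\qquad|\tilde Z(t)-\tilde Z(x_j)|\le C\varepsilon\Lambda|t-x_j|.
$$
A change of $r$ by $O(\Delta)$ can be included in $\tilde Z$.

Let $\Omega^2=\int\min_j|t-x_j|^2d\hat\beta$. Regularity gives $r-q(t)\ge c\min_j|t-x_j|^2$. Comparing $\hat\beta$ with $\mu$ yields
$$
\tfrac12\|A(\hat\beta-\mu)\|^2+c\,\Omega^2\le\int\tilde Z\,d(\hat\beta-\mu)\le C\varepsilon\Lambda(|\alpha|+\Omega).
$$
Also $A(\hat\beta-\mu)=\sum\alpha_jA_{x_j}+O(\Omega)$, so Lemma 1 gives $|\alpha|\le C(\|A(\hat\beta-\mu)\|+\Omega)$. Hence $\|A(\hat\beta-\mu)\|$, $|\alpha|$ and $\Omega$ are $O(\varepsilon\Lambda)$. It follows that $|\int Z\,d(\hat\beta-\mu)|\le C\varepsilon^2\Lambda^2$.

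Next,
$$
\rho(t)=q(t)+\tilde Z(t)-\langle A_t,A(\hat\beta-\mu)\rangle. \tag{11}
$$
An active point $t$ therefore has $r-q(t)\le C\varepsilon\Lambda$, and is close to some $x_j$ if $c_0$ is small. There $\rho'=q'+O(\varepsilon\Lambda)$ and $\rho'(t-)\ge0\ge\rho'(t+)$. This forces $|t-x_j|\le C\varepsilon\Lambda$.

(b) By (a), $\hat z=\bar y-\sum\hat\beta_k\varphi_{t_k}$ tends to $z$ in $H^1$. Since $F(t)=\langle A_t,\hat z^\Delta\rangle$, formula (8) and a translation give
$$
\frac{F'(t+)-F'(t-)}\Delta=\int_0^{T-\Delta}\psi_t\,Q(\hat z')-\frac{\hat z(T-\Delta)}\Delta\int_{T-\Delta}^T\psi_t\ \longrightarrow\ q''(x_j).
$$

(c) Let $s<t$ be the ends of the cluster, with $d_j\ge2\Delta$. By (b),
$$
0\le\rho'(t-)-\rho'(s+)=\varepsilon\big(X(t)-X(s+\Delta)\big)-(\kappa_j+o(1))(d_j-\Delta).
$$
This proves the first claim. It gives $d_j\le C\varepsilon\Lambda d_j^{\gamma'}$, which proves the second.

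(d) Within $O(\varepsilon)$ of $x_j$, we have $\partial_tA_t=\psi_j+o(1)$ and $Z'=\langle\psi_j,w\rangle+o(\varepsilon)$. Also $\langle\varphi_j,w\rangle=-\varepsilon\int_{x_j}^TX=Z(x_j)+o(\varepsilon)$. These give the two expansions.

At an active point $t$, inserting $\rho(t)=r$ and $q(t)=r+O(\varepsilon^2)$ into (11) gives the first equation of (10). The two slopes of $\rho$ at $t$ enclose zero and differ by $O(\Delta+\varepsilon\Delta^{\gamma'})$, so both are $o(\varepsilon)$. By (c), $t-x_j=p_j/a_j+o(\varepsilon)$. Differentiating (11) gives the second equation. ∎

Eliminating $\alpha$ from (10) expresses $p$ linearly in $w$, up to $o(\varepsilon)$. In particular, for bounded $\Lambda$ and $\xi$,
$$
p\Big(w+\varepsilon\sum_i\xi_iQv_i\Big)=p(w)+\varepsilon(\mathbf G+\mathbf D)^{-1}\xi+o(\varepsilon). \tag{12}
$$

## Appendix B. Proof of Proposition 1

Let $K(t)=\int_{\mathbb R}\varphi(u)\varphi(u-t)\,du$. This function is even and $C^2$, and it decays exponentially with its two derivatives. Moreover $K(0)=1$, $K(t)<1$ for $t\ne0$, and $K''(0)=-\int\varphi'^2$.

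By (H1), $\langle\varphi_s,\varphi_t\rangle=O(e^{-c|s-t|})$. The same holds for its derivatives up to order two when $s,t\le T-1$. When $t\le T-L/2$, it differs from $K(s-t)$ by $O(e^{-cL})$. This also holds for the derivatives if $s\le T-L/2$.

With $m=M$, the equations $q(x_n)=r$ and $q'(x_n)=0$ therefore read
$$
E_nK(x_n-T_n)-a_n-r=R_n,\qquad E_nK'(x_n-T_n)=\tilde R_n.
$$
On a fixed small $\ell^\infty$ ball centered at $(a_n,x_n)=(E_n-r,T_n)$, the map $(R,\tilde R)$ and its differential are $O(e^{-cL})$. This is uniform in $M$, because the interactions sum geometrically. At the center, the left sides vanish and their differential has diagonal blocks $\mathrm{diag}(-1,E_nK''(0))$. The contraction principle gives a solution within $O(e^{-cL})$ of the center.

For this solution, $q(t)=rK(t-T_n)+o(1)$ uniformly, where $T_n$ is the arrival nearest to $t$. Also $q''(t)=rK''(t-T_n)+o(1)$ for $|t-T_n|\le1$. Hence $q$ is strictly concave on a fixed neighborhood of each $T_n$, and smaller than $r$ outside these neighborhoods. This proves regularity and the expansions of $a_n$ and $\kappa_n$.

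Finally, the Gram matrix of the pairs $(\varphi_n,\psi_n)$ has diagonal blocks $\mathrm{diag}(1,\int\varphi'^2)+o(1)$. Its other entries have absolute row sums $O(e^{-cL})$. Taking the Schur complement gives the expansion of $\mathbf G$. ∎

## Appendix C. Proof of Proposition 2

*Step 1: at most two points per cluster.* Let $\Pi$ be the orthogonal projection onto $\mathcal H=\mathrm{span}\{\varphi_j,\psi_j\}_j$. Gaussian integration by parts and (F2) give
$$
\mathbb E\,\mathrm{tr}\big((1-\Pi)P\big)=\varepsilon^{-2}\,\mathbb E\langle w,(1-\Pi)A(\hat\beta-\mu)\rangle. \tag{13}
$$
We have $\|\Pi w\|\le C\varepsilon\Lambda$ and $e\in\mathcal H$. By Lemma 2, the inner product in (13) is $o(\varepsilon^2)$ for bounded $\Lambda$, and is $O(\varepsilon^2\Lambda^2)$ when $\varepsilon\Lambda\le c_0$.

The remaining event has probability at most $C\exp(-c\Delta^{-2\nu})$. On it, the inner product is bounded by $\|w\|(C+\|w\|)$, whose second moment is at most polynomial in $1/\Delta$. Thus (13) tends to zero, and $\|(1-\Pi)P\|\to0$ in probability.

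Suppose that cluster $j$ has at least three points with a probability that does not tend to zero. Along a subsequence, we can then find grid triples tending to $x_j$ whose normalized second divided differences $u_\Delta=c_\Delta A[s_1,s_2,s_3]$ converge to a unit vector $u\in\mathcal H$.

A second divided difference on the grid is half a convex combination of consecutive second difference quotients. By (8) and (9), for every test function $v$,
$$
\langle u_\Delta,v\rangle=\tfrac12c_\Delta\big(\langle\varphi_j'',v\rangle+o(1)\big).
$$
Choosing $v$ with $\langle\varphi_j'',v\rangle\ne0$ shows that $c_\Delta$ converges. So $u$ is a nonzero multiple of the distribution $\varphi_j''$, contrary to Lemma 1.

*Step 2: the law of $S$.* A column in cluster $j$ tends to $\varphi_j$, and the difference quotient of two such columns tends to $\psi_j$. So $P$ is asymptotic in probability to the projection onto the span of all the $\varphi_j$ and of the $\psi_j$ with $j\in S$. Hence the matrix $(\langle v_i,Pv_k\rangle)$ is asymptotic to $\mathbf G_S^{-1}$, padded with zeros.

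Decompose orthogonally $w=w^\perp+\varepsilon\sum\xi_iQv_i$. The vector $\xi$ is independent of $w^\perp$, and its density tends to a non-degenerate Gaussian density. A superscript $\perp$ marks quantities computed from $w^\perp$.

For fixed $w^\perp$, consider $f(\xi)=(\langle v_i,A\hat\beta\rangle/\varepsilon)_i$. By (F2), this map is uniformly Lipschitz, with differential $(\langle v_i,Pv_k\rangle)$. By Lemma 2(d) and (12), $f(\xi)-f(0)\to(\mathbf G+\mathbf D)^{-1}\xi$, uniformly for $\Lambda^\perp\le R$ and $|\xi|\le R$.

Apply (F3) to the principal minor indexed by $B$, and integrate against the density of $\xi$. The convergence is uniform over $\Lambda^\perp\le R$, since (F3) applies along any sequence of such $w^\perp$. The minors are bounded, so we may take expectations and let $R\to\infty$. By Jacobi's identity for the minors of an inverse, every limit point $\pi$ of the law of $S$ satisfies
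$$
\sum_{B'\supset B}\pi(B')\frac{\det\mathbf G_{B'\setminus B}}{\det\mathbf G_{B'}}=\frac{\det(\mathbf G+\mathbf D)_{B^c}}{\det(\mathbf G+\mathbf D)}\qquad\text{for all }B.
$$
This system is triangular for inclusion, with nonzero diagonal. Expanding $\det(\mathbf G+\mathbf D)_{B^c}$ in the entries of $\mathbf D$ shows that (4) is its solution.

*Step 3: the weights.* Fix the support $J$. The residual $u=y-A\hat\beta$ ranges over a face of the polyhedron in (F2), and the directions of this face are orthogonal to the active columns. The map $(u,\hat\beta_J)\mapsto y$ is thus affine and injective. Given $J$ and $u$, the positive vector $\hat\beta_J$ has density proportional to
$$
\exp\big(-\|u+A\beta-\bar y^\Delta\|^2/(2\varepsilon^2)\big).
$$
Condition also on the cluster masses, and put $d=\max_jd_j$. Moving the fractions $U_j$ from their realized values to any others changes $\hat\beta$ by a measure $\zeta$ with $\|A\zeta\|\le Cd$ and $|\langle w,A\zeta\rangle|=|\int Z\,d\zeta|\le C\varepsilon\Lambda d$. The exponent changes by $O(\Lambda d/\varepsilon+d^2/\varepsilon^2)$, which tends to zero in probability by Lemma 2(c). The conditional density of the fractions therefore tends uniformly to one, in probability. ∎

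## Appendix D. Proof of Theorem 1

The location of a cluster depends on the noise, so the noise near it need not be typical. We handle this by varying one Gaussian coordinate, which moves the cluster along an almost unchanged noise path.

Fix $j$ and decompose orthogonally $w=w^\perp+\varepsilon\xi Qv_j$, now with a scalar $\xi$. Let $\mathcal G_R=\{\Lambda^\perp\le R,\ |\xi|\le R\}$. Its probability tends to one as $R\to\infty$, uniformly for small $\Delta$. On $\mathcal G_R$, $\Lambda$ is bounded, and by (9) the function $X-X^\perp$ is $CR$-Lipschitz on the grid.

Let $b_i(\xi)$ be the barycenter of cluster $i$. Put $b=b_j$ and $f(\xi)=\langle v_j,A\hat\beta\rangle/\varepsilon$, so that $f'=\|Pv_j\|^2\ge0$ almost everywhere. Call $\ell$ *admissible* if
$$
\max(\Delta,h)/\log(1/\varepsilon)\le\ell=o(\varepsilon).
$$

**Lemma 3.** There is a constant $C_0$, independent of $R$, with the following property. Let $\ell$ be admissible and $\Delta$ small. On $\mathcal G_R$, a change of $\xi$ by at most $\ell/\varepsilon$ produces increments satisfying
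$$
|\delta b|\le C_0\ell,\qquad\varepsilon\,\delta f=a_j\,\delta b+o(\ell),
$$
uniformly.

*Proof:* By (8), moving each cluster to its barycenter changes $A\hat\beta$ by $O(\max_i(d_i+\Delta)^{1+\gamma})$. This is $o(\ell)$ by Lemma 2(c) and the choice of $\gamma'$. Hence
$$
\delta(A\hat\beta)=\sum_i(\delta\alpha_i\,\varphi_i+a_i\,\delta b_i\,\psi_i)+o\Big(\ell+\sum_i(|\delta\alpha_i|+|\delta b_i|)\Big).
$$
By (F2), the left side has norm at most $\|v_j\|\ell$. Lemma 1 then bounds all $|\delta\alpha_i|$ and $|\delta b_i|$ by $C_0\ell$. Taking the inner product with $v_j$ gives the second claim. ∎

**Lemma 4.** Let $\ell$ be admissible. Let $\mathcal B\subset[0,T]$ be a measurable random set determined by $w^\perp$, with $\Pr(t\in\mathcal B)\to0$ uniformly for $t$ near $x_j$. Let $\mathcal E$ be an event. Suppose that, for every $R$ and small $\Delta$, $[b-C_0\ell,b+C_0\ell]\subset\mathcal B$ on $\mathcal E\cap\mathcal G_R$. Then $\Pr(\mathcal E,\ d_j>0)\to0$.

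*Proof:* Fix $w^\perp$ with $\Lambda^\perp\le R$. Divide $[-R,R]$ into $\lceil2R\varepsilon/\ell\rceil$ equal steps, and let $\bar b$ interpolate $b$ linearly between the nodes. By Lemma 2(a), $\bar b$ takes values in $I=[x_j-C_R\varepsilon,x_j+C_R\varepsilon]$.

Since $\delta f\ge0$, Lemma 3 shows that $\bar b$ decreases by at most $o(\ell)$ on each step. Thus $\int(\bar b')_-=o(\varepsilon)$. If $\mathcal E$ holds somewhere in a step, then $\bar b\in\mathcal B$ throughout that step. Summing the increments of $f$ over such steps gives
$$
\varepsilon\int_{-R}^R\mathbf 1_{\mathcal E}f'\,d\xi\le a_j\int_{-R}^R\mathbf 1_{\mathcal B}(\bar b)\,\bar b'\,d\xi+o(\varepsilon)\le a_j|\mathcal B\cap I|+o(\varepsilon).
$$
By Fubini's theorem, $\mathbb E|\mathcal B\cap I|=o(\varepsilon)$. Both $f'$ and the density of $\xi$ are bounded. Letting $R\to\infty$ therefore gives $\mathbb E[\mathbf 1_{\mathcal E}\|Pv_j\|^2]\to0$.

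When $d_j>0$ on $\mathcal G_R$, the range of $P$ contains a vector $\psi_j+o(1)$. Hence $\|Pv_j\|\ge1/\|\psi_j\|-o(1)$, and the lemma follows. ∎

*Part 1.* Replacing $\ell$ by $\min(\ell,\max(2\Delta,\sqrt{h\varepsilon}))$, we may assume that it is admissible. Let $\mathcal B$ consist of the $t$ such that, for some $u\in\{\ell,2\ell,4\ell,\dots\}$, the oscillation of $\varepsilon X^\perp$ within distance $(C_0+2)u$ of $t$ is at least $\kappa_ju/8$.

On $\mathcal E=\{d_j\ge\ell\}$, choose $u$ with $u\le d_j<2u$. Lemma 2(c) then gives the inclusion required by Lemma 4. By (F1) and Markov's inequality,
$$
\Pr(t\in\mathcal B)\le C\varepsilon\sum_{n\ge0}(2^n\ell)^{\gamma-1}\le C(h/\ell)^{1-\gamma}\to0.
$$
Lemma 4 proves part 1.

*Part 2.* The event is empty when $\ell<\Delta$, so assume $\Delta\le\ell=o(h)$. By (3), $\theta<3/2$. Enlarging $\ell$ to $\max(\ell,h/\log(1/\varepsilon))$ makes it admissible.

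Write $\nabla_u^2g(s)=g(s+u)+g(s-u)-2g(s)$. At a point $s$ of cluster $j$, we have $\nabla^2_u\rho(s)\le0$. On $\mathcal G_R$, Lemma 2(b) and (9) therefore give
$$
\nabla_u^2Z^\perp(s)\le3\kappa_ju^2\qquad\text{for all }u\in\Delta\mathbb N,\ u\le h. \tag{14}
$$
Let $\mathcal B$ be the set of points within $(C_0+1)\ell$ of a grid point $s\in[h,T-h]$ satisfying (14). The inclusion in Lemma 4 holds for $\mathcal E=\{d_j\le\ell\}$. It remains to bound $\Pr(t\in\mathcal B)$.

Fix $n$, and choose multiples $u_1,\dots,u_n$ of $\Delta$ with $\ell\ll u_1\ll\dots\ll u_n\ll h$. Let $t'$ be the grid point nearest to $t$, and let $u$ be one of these scales. By (F1), moving $s$ to $t'$ changes the left side of (14) by $O_P(\varepsilon\ell u^\gamma)$. Replacing $Z^\perp$ by $Z$ changes it by $O_P(\varepsilon u^2)$. Also $u^2=(u/h)^{1-\gamma}\varepsilon u^{1+\gamma}$. So $t\in\mathcal B$ implies
$$
\langle w,\chi_{u_k}\rangle\le o_P(\varepsilon u_k^{1+\gamma})\quad(1\le k\le n),\qquad\chi_u=A_{t'+u}+A_{t'-u}-2A_{t'}. \tag{15}
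$$

At the sample time $t'+x$, the vector $\chi_u$ is bounded in absolute value by $Cu^2(u+|x|)^{\theta-2}$. For $-u/2\le x\le0$, it equals $\varphi(x+u)\ge cu^\theta$. Hence $\|\chi_u\|\asymp u^{1+\gamma}$.

Let $u\ll u'$. The same upper bound shows that a fraction $O((u/u')^{3/2-\theta})$ of $\|\chi_u\|^2$ comes from $|x|>\sqrt{uu'}$. A fraction $O((u/u')^{1/2})$ of $\|\chi_{u'}\|^2$ comes from $|x|\le\sqrt{uu'}$. The normalized vectors $\chi_{u_k}$ are thus asymptotically orthogonal.

The Gaussian variables in (15), once standardized, converge to $n$ independent standard normal variables. Therefore $\limsup\Pr(t\in\mathcal B)\le2^{-n}$, uniformly for $t$ near $x_j$. Since $n$ is arbitrary, Lemma 4 proves part 2.

*Part 3.* Along subsequences with $h/\Delta\to\infty$, use (4) and part 2 with $\ell=\Delta$. We may thus assume $h\asymp\Delta$.

Call a grid point $t$ *forbidden* if
$$
\varepsilon\big(X^\perp(t+\Delta)-X^\perp(t)\big)>3\kappa_j\Delta.
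$$
On $\mathcal G_R$, Lemma 2(b) shows that the slope of $\rho$ increases at each forbidden point of $I_0=[x_j-\varepsilon,x_j+\varepsilon]$. Such a point is inactive.

The increment of $X^\perp$ above has variance at least $\varphi(\Delta)^2/\Delta-O(\Delta^2)\ge c\Delta^{2\gamma}$, and $\varepsilon\Delta^\gamma\asymp\Delta$. Each grid point of $I_0$ is therefore forbidden with probability at least some $c_1>0$. With probability at least $c_1/2$, a fraction at least $c_1/2$ of them is forbidden.

By (10) and (12), $(b-x_j)/\varepsilon=Y+c_2\xi+o(1)$, where $c_2>0$ and $Y$ is a tight linear function of $w^\perp$. Also $b$ is continuous in $\xi$. Choose $R$ so large that, with probability at least $1-c_1/4$, $\Lambda^\perp\le R$ and $b$ covers $I_0$ as $\xi$ runs through $[-R+1,R-1]$.

Apply Lemma 3 with $\ell=\Delta/(3C_0)$. Each forbidden point $t\in I_0$ yields an interval of values of $\xi$, of length $2\ell/\varepsilon$, on which $|b-t|\le\Delta/3$. These intervals are disjoint. On each of them $d_j\ge2\Delta$, because a cluster of diameter at most $\Delta$ with such a barycenter would contain $t$.

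With probability at least $c_1/4$ there are at least $c\varepsilon/\Delta$ such intervals, so their total length is bounded below. The density of $\xi$ is bounded below on $[-R,R]$, which proves part 3.

*The count.* If $2\eta_0<\min a_j$, every cluster contributes at least one event with probability tending to one. If $h/\Delta\to0$, part 1 with $\ell=2\Delta$ shows that it contributes exactly one. Otherwise part 3 applies along a subsequence. By the conditional uniformity in Proposition 2, two non-neighboring coefficients of one cluster then both exceed $\eta$ with probability bounded below. ∎

## Appendix E. Proof of Theorem 2

For fixed $L$, the configuration fails to be $L$-separated with probability at most $2\lambda L+\lambda^2TL$. This tends to zero under (5). Condition on an $L$-separated configuration, with $L$ large, and let $\Delta\to0$. Then $\lambda_{opt}\to M/T_M$.

Suppose that $\ell/h\to0$. By Proposition 2 and part 2 of Theorem 1, the numbers of events in the clusters converge jointly in law to
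$$
N_n=\mathbf 1_{n\notin S}+\mathbf 1_{n\in S}\big(\mathbf 1_{U_na_n>\eta_0}+\mathbf 1_{(1-U_n)a_n>\eta_0}\big).
$$
Here $S$ has law (4), and the $U_n$ are independent uniform variables, independent of $S$.

Put $\mathbf H=\mathbf D^{1/2}(\mathbf G+\mathbf D)^{-1}\mathbf D^{1/2}$. Summing (4) gives $\Pr(S\cap B=\emptyset)=\det\mathbf H_B$. By Proposition 1, $\mathbf H_{nn}=r/E_n+o(1)$ uniformly as $L\to\infty$. Hence
$$
\mathbb EN_n=\frac r{E_n}+2\,\frac{E_n-r}{E_n}\Big(1-\frac{\eta_0}{E_n-r}\Big)+o(1)=2-\frac{r+2\eta_0}{E_n}+o(1).
$$
For $i\ne n$, we have $|\mathrm{Cov}(N_i,N_n)|\le\mathbf H_{in}^2$. The eigenvalues of $\mathbf H$ lie in $[0,1]$, so $\sum_{i,n}\mathbf H_{in}^2\le M$. Every partial sum of the $N_n$ thus has variance at most $2M$.

Now average over the configuration, take the limit (5), and let $L\to\infty$. Chebyshev's inequality and the law of large numbers show that $\hat M_\ell/M$ has the limit in (6), which is positive. The same argument applies to the photons in $[(1-\delta)T,T]$, for each $\delta>0$, so $\hat T/T\rightsquigarrow1$. Since $T_M/T\rightsquigarrow1$ as well, part 1 follows.

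Under the assumptions of part 2, Theorem 1 gives $d_n\le\ell$ with probability tending to one. The largest coefficient of each cluster is at least $a_n/2+o(1)$, which exceeds $\eta$ for large $L$. Each cluster then contributes exactly one event, and part 2 follows.

Finally, let $\chi\ne\varphi$ be another shape satisfying (H1). It is not a translate of $\varphi$, so the Cauchy–Schwarz inequality and decay at infinity give $\sup_t\int\chi(u-t)\varphi(u)\,du<1$. By the estimates of Appendix B, $\sup_t\langle\chi(\cdot-t),z\rangle<r$ for large $L$.

By Lemma 2(a), and (F1) applied to $\chi$, the sampled residual $y-A\hat\beta$ satisfies the same strict inequality with probability tending to one. The vector $\hat\beta$, extended by zeros, then satisfies the optimality conditions for the enlarged dictionary, strictly on the added columns. It is the unique solution, and the estimator is unchanged. ∎
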